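# Outer Approximation for Convex MINLPs with Unbounded Integer Variables: An Attainment Criterion for Exact Termination and a Logarithmic Bound

Claude

*Autonomous unpublished manuscript*

**Abstract** We study convex mixed-integer nonlinear programs whose $p$ integer variables range over a possibly unbounded rational polyhedron. The functions are differentiable in the continuous variables, and subgradients are chosen arbitrarily. The continuous subproblems are assumed to be solvable and, when feasible, to satisfy Slater's condition. We construct an outer approximation algorithm that stops with an exact solution on every restriction of the problem to a rational polyhedron if and only if every such restriction has a solution. For an infeasible restriction, a solution means a point of least violation. Under this condition, linearizations at $2^p$ or fewer assignments give an exact master program. The algorithm then visits $O(p\,4^p\log\rho)$ assignments, where $\rho$ bounds the size of certain successive minimizers and need not be known. In contrast, no deterministic rule that always selects its next assignment from the current master program terminates on all such problems.

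**Keywords** Convex MINLP · Outer approximation · Unbounded integer variables · Finite termination · Optimality certificate

**Mathematics Subject Classification** 90C11 · 90C25 · 90C30

## 1 Introduction

A mixed-integer nonlinear program (MINLP) is called convex when its objective and constraint functions are convex. Outer approximation (OA) is a standard method for such problems. It fixes the integer variables, solves the remaining nonlinear program, and adds linearizations at the solution to a master program. It stops when the master program admits no improving point.

The method is due to Duran and Grossmann [1] and was developed further by Fletcher and Leyffer [2] and Bonami et al. [3]. Wei and Ali [4, Theorem 3.6] proved finite termination with arbitrary subgradients when the functions are differentiable only in the continuous variables. They treated nonsmooth functions in [5] by selecting subgradients from the KKT conditions. More recently, Wei, Liu and Zeng [6] gave modified cuts, and Tamm and Kronqvist [7] weakened the constraint qualification. All these termination theorems assume finitely many integer assignments. This raises the question of what can replace that assumption.

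The closest work on infinite sets of assignments concerns optimality certificates. Baes, Oertel and Weismantel [8] studied certificates given by lattice-free polyhedra with at most $2^p$ facets. Basu et al. [9] obtained certificates by successive minimization, assuming that the infimum is attained over the admissible points interior to every polyhedron, rational or not. Paat, Schlöter and Speakman [10] gave an algorithm that constructs certificates for unconstrained problems with two integer variables and bounded level sets.

In this paper, we replace the finiteness and compactness assumptions of [4, Theorem 3.6] by the existence of solutions on rational polyhedra. Under the remaining assumptions of [4], and with solvable subproblems, this condition is necessary and sufficient for our algorithm to terminate exactly on all rational restrictions of the problem. The number of subproblems is logarithmic in the size of the successive minimizers (Theorem 3.5). The usual way of selecting assignments cannot give such a theorem (Theorem 3.2).

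We take successive minimization from [9], centerpoints from Basu and Oertel [11], and the classical parity argument associated with Doignon's theorem [12]. Our use of Diophantine approximation along recession directions follows the theory of maximal lattice-free sets [13]. The main new step is Theorem 3.3. It shows that, once redundant cuts are deleted, attainment on rational polyhedra passes to the possibly irrational polyhedra defined by the cuts.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $[t]_+:=\max\{t,0\}$. The convex subdifferential is denoted by $\partial$, and the normal cone of a convex set $X$ at $x$ by $N(X,x)$.

Let $\Lambda$ be a full-rank lattice in a Euclidean space $E$. Unless stated otherwise, $\Lambda=\mathbb Z^p$. A subspace is *rational* if it is spanned by vectors of $\Lambda$. A *flat* is the affine hull of a possibly empty subset of $\Lambda$. A polyhedron is *rational* if it is given by finitely many inequalities $\langle c,z\rangle\le\gamma$, where $\gamma\in\mathbb Z$ and $\langle c,\cdot\rangle$ is integer-valued on $\Lambda$. For such $c$, the subspace $c^\perp$ is rational.

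Every $d\ne0$ lies in a smallest rational subspace, denoted by $W(d)$. If $W$ is rational, the orthogonal projection of $\Lambda$ onto $W^\perp$ is a full-rank lattice in $W^\perp$.

**Lemma 2.1** *Let $d\neq0$, $W=W(d)$ and $y\in\Lambda$. Let $U$ be a nonempty, bounded, relatively open subset of $y+W$.*

*(i) The set $U+td$ meets $\Lambda$ for arbitrarily large $t$.*

*(ii) If a flat $L$ is properly contained in $y+W$, then $U+td$ misses $L$ for all large $t$.*

*(iii) Let $Q$ be a rational polyhedron whose normals $c$ satisfy $\langle c,d\rangle\le0$. If $y$ satisfies the inequalities of $Q$ with $c\perp W$, then $U+td\subset Q$ for all large $t$.*

*Proof* The coordinates of $d$ in a basis of $\Lambda\cap W$ are linearly independent over $\mathbb Q$. By Kronecker's theorem [14, Theorem 444], each half-line $\{td:t\ge t_0\}$ is dense in the torus $W/(\Lambda\cap W)$. This gives (i). If $L\neq\emptyset$, its direction space is a proper rational subspace of $W$ and so does not contain $d$. This gives (ii). For (iii), note that $\langle c,d\rangle=0$ implies $c\perp W$, while the inequalities with $\langle c,d\rangle<0$ hold on $U+td$ for large $t$. □

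Doignon's theorem [12] states that finitely many convex sets in $\mathbb R^p$ have a common integer point if any $2^p$ or fewer of them do. The following consequence is known; see [11].

**Lemma 2.2** *Let $G$ be the set of integer points of a convex set in $\mathbb R^p$, and suppose that $G$ is finite and nonempty. Then there is $y\in G$, called a centerpoint, such that every convex set avoiding $y$ contains at most $(1-2^{-p})|G|$ points of $G$.*

*Proof* Consider the subsets of $G$ with more than $(1-2^{-p})|G|$ elements. Any $2^p$ of them share a point. By Doignon's theorem, their convex hulls share an integer point $y$. This point lies in $G$ and has the stated property. □

## 3 Main Results

We first describe the subproblems and the master program, and show why the usual iteration fails. We then construct an exact finite master program and an algorithm that finds it. The problem is

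$$\min_{x,y}\ f(x,y)\quad\text{s.t.}\quad g(x,y)\le0,\quad x\in X,\quad y\in Y,\tag{1}$$

where $g=(g_1,\dots,g_m)$. Put $\theta(x,y):=\sum_i[g_i(x,y)]_+$. For $y\in Y$, consider

$$P(y):\ \min_{x\in X}\{f(x,y):g(x,y)\le0\},\qquad\qquad F(y):\ \min_{x\in X}\theta(x,y).$$

Let $T$ be the set of $y\in Y$ for which $P(y)$ is feasible, and let $S:=Y\setminus T$. Our standing assumptions are as follows.

(A1) *The set $X\subset\mathbb R^n$ is nonempty, closed and convex. The set $Y$ is nonempty and consists of the integer points of a rational polyhedron in $\mathbb R^p$, $p\ge1$. The functions $f,g_i:\mathbb R^n\times\mathbb R^p\to\mathbb R$ are convex.*

(A2) *For each $y\in Y$, the functions $f(\cdot,y)$ and $g_i(\cdot,y)$ are differentiable.*

(A3) *For $y\in T$, problem $P(y)$ has an optimal solution $x_y$, and $g(\hat x,y)<0$ for some $\hat x\in X$. For $y\in S$, problem $F(y)$ has an optimal solution $x_y$.*

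A *restriction* of $Y$ is a nonempty set $Y\cap Q$, where $Q$ is a rational polyhedron. Consider problem (1) with a nonempty set $Z\subset Y$ in place of $Y$. If this problem is feasible, a *solution over $Z$* is an optimal solution. If it is infeasible, a *solution over $Z$* is a minimizer of $\theta$ on $X\times Z$. The condition that replaces finiteness of $Y$ is

(A4) *There is a solution over every restriction of $Y$.*

It holds if $X$ is compact and $Y$ is finite. Applied to single points, it gives the solutions $x_y$ required in (A3).

Put $\psi(y):=\theta(x_y,y)$ for $y\in Y$ and $v(y):=f(x_y,y)$ for $y\in T$. Define

$$u(y):=(0,v(y))\quad(y\in T),\qquad u(y):=(\psi(y),0)\quad(y\in S),$$

and compare these pairs lexicographically. A solution over $Z$ exists exactly when $u$ attains its minimum on $Z$.

For each $y\in Y$, fix arbitrary subgradients $(A_y,B_y)\in\partial f(x_y,y)$ and $(C^i_y,D^i_y)\in\partial g_i(x_y,y)$. They define the affine minorants

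$$\begin{aligned}\ell^0_y(x,z)&:=f(x_y,y)+\langle A_y,x-x_y\rangle+\langle B_y,z-y\rangle,\\ \ell^i_y(x,z)&:=g_i(x_y,y)+\langle C^i_y,x-x_y\rangle+\langle D^i_y,z-y\rangle.\end{aligned}$$

By (A2), $A_y$ and $C_y^i$ are the partial gradients in $x$. The KKT conditions therefore give multipliers $\lambda_i\ge0$, depending on $y$, with

$$-A_y-\sum_i\lambda_iC^i_y\in N(X,x_y)\quad(y\in T),\qquad-\sum_i\lambda_iC_y^i\in N(X,x_y)\quad(y\in S).\tag{2}$$

For $y\in T$, they satisfy $\lambda_ig_i(x_y,y)=0$. For $y\in S$, they satisfy $\lambda_i\le1$ and $\lambda_ig_i(x_y,y)=[g_i(x_y,y)]_+$. As in generalized Benders decomposition [15], we aggregate the slopes in $y$:

$$s_y:=B_y+\sum_i\lambda_iD^i_y\quad(y\in T),\qquad s_y:=\sum_i\lambda_iD^i_y\quad(y\in S).$$

For all $x\in X$ and $z\in\mathbb R^p$, relation (2) gives

$$\ell^0_y(x,z)+\sum_i\lambda_i\ell^i_y(x,z)\ \ge\ v(y)+\langle s_y,z-y\rangle\qquad(y\in T),\tag{3}$$

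$$\theta(x,z)\ \ge\ \sum_i[\ell^i_y(x,z)]_+\ \ge\ \psi(y)+\langle s_y,z-y\rangle\qquad(y\in S).\tag{4}$$

Taking $x=x_z$, we obtain for all $y,z\in Y$

$$u(z)<u(y)\ \Rightarrow\ \langle s_y,z-y\rangle<0,\qquad u(z)\le u(y)\ \Rightarrow\ \langle s_y,z-y\rangle\le0.\tag{5}$$

We call the collection of all chosen solutions, subgradients and multipliers a *selection*. To *visit* $y$ is to compute these data at $y$. They are stored and reused, so choices made adaptively during a run also extend to a selection.

Let $V\subset Y$ be finite and nonempty, and let $y^*$ minimize $u$ on $V$. If $y^*\in T$, the master program $MP(V)$ is the usual OA system

$$\eta<v(y^*),\quad \ell^0_y(x,z)\le\eta\ \ (y\in V\cap T),\quad \ell^i_y(x,z)\le0\ \ (y\in V,\ 1\le i\le m),\quad x\in X,\ z\in Y.$$

If $y^*\in S$, it is the system

$$\sum_i[\ell^i_y(x,z)]_+<\psi(y^*)\ \ (y\in V),\qquad x\in X,\ z\in Y.$$

For $Z\subset Y$ and finite $K\subset Y$, put

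$$Z(K):=\{z\in Z:\langle s_y,z-y\rangle<0\ \text{ for all }y\in K\}.$$

**Theorem 3.1** *Assume (A1)–(A3).*

*(i) If $MP(V)$ is infeasible, then $(x_{y^*},y^*)$ is a solution over $Y$.*

*(ii) If $Y(K)=\emptyset$ for some $K\subset V$, then $MP(V)$ is infeasible.*

*Proof* (i) If $y^*\in T$, a feasible point of (1) with $f(x,z)<v(y^*)$ would satisfy $MP(V)$ with $\eta=f(x,z)$. If $y^*\in S$, a point of $X\times Y$ with $\theta(x,z)<\psi(y^*)$ would satisfy $MP(V)$. In that case we conclude that $\theta\ge\psi(y^*)>0$ on $X\times Y$.

(ii) Suppose that $MP(V)$ has a feasible point with components $(x,z)$. Choose $y\in K$ with $\langle s_y,z-y\rangle\ge0$. If $y\in T$, then $y^*\in T$, and (3) gives $\eta\ge v(y)\ge v(y^*)$. If $y\in S$, then (4) gives $\sum_i[\ell_y^i(x,z)]_+\ge\psi(y)$, which is positive and at least $\psi(y^*)$. Each case contradicts the constraints of $MP(V)$. □

Call a method *master-driven* if it continues as long as $MP(V)$ is feasible, where $V$ is the set of visited assignments, and takes its next assignment from a feasible point of $MP(V)$. The choice may be any deterministic function of $X$, $Y$ and the data obtained at earlier visits. The algorithm of [4] selects its assignments in this way. The next theorem shows that no such rule suffices under (A4).

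**Theorem 3.2** *For every master-driven method, there are a feasible problem with $p=3$ satisfying (A1)–(A4) and a selection such that the method, started at a suitable optimal assignment, never stops.*

*Proof* Take $X=\{0\}$, $g\equiv-1$ and $Y=\{(a,b,c)\in\mathbb Z^3:0\le c\le1,\ a\ge c\}$. Put

$$f(a,b,c):=\max\{h(a,b)+2c-2,\ -c\}.$$

Here $h$ is the supremum of the constant $1$ and the affine *pieces*

$$1+\varepsilon_k(b-\sigma_k^+a-1),\qquad1+\varepsilon_k(\sigma_k^-a-b-1)\qquad(k\ge1).$$

The numbers $0<\varepsilon_k\le1/10$ and the nondegenerate intervals $I_k=[\sigma_k^-,\sigma_k^+]$, with $I_{k+1}\subset\operatorname{int}I_k$, will be fixed during the run.

Whatever these choices are, $h(0,0)=1$. Hence the origin is optimal, with value $0$ and subgradient $(0,0,-1)$. Start there. The master program now contains $-c\le\eta<0$, so all later assignments have $c=1$ and $a\ge1$. At each of them we report a linearization $\varphi+2c-2$, where $\varphi$ is a piece with $\varphi(a,b)>1$. All subsequent assignments must then satisfy $\varphi<0$.

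Suppose that the pieces of indices $1,\dots,k$ have been fixed, where $k\geq 0$, and that $(a,b,1)$ is visited. If one of these pieces exceeds $1$ at $(a,b)$, report a largest one. It has not been reported before, so this case occurs only finitely often for each $k$.

Otherwise, choose $I_{k+1}$ at distance more than $1/a$ from $b/a$. This is clearly possible for $k=0$. For $k\ge1$, both pieces of index $k$ are at most $1$ at $(a,b)$. One of them was reported when it was created and is therefore negative there. Their sum thus satisfies

$$2-\varepsilon_k\big((\sigma_k^+-\sigma_k^-)a+2\big)<1.$$

Hence $\sigma^+_k-\sigma^-_k>8/a$, which leaves room for $I_{k+1}$ inside $I_k$.

Shrink $I_{k+1}$ so that it has length at most $1/(k+1)$ and omits the $(k+1)$-st number in a fixed enumeration of $\mathbb Q$. Take $\varepsilon_{k+1}$ so small that the new pieces do not exceed the values of $h$ reported at earlier assignments with $c=1$. This is possible because those values exceed $1$. One of the new pieces exceeds $1$ at $(a,b)$, and we report it.

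The pieces fixed so far strictly decrease along $(1,\sigma)$ for any rational $\sigma$ interior to the current interval. So the master program stays feasible, and the run is infinite. The function $h$ is finite and convex, all reported data are correct, and the intervals shrink to an irrational number $\bar\sigma$.

It remains to check (A4). On each of the slices $c=0$ and $c=1$, the function $f$ is a nondecreasing function of $h$. It is thus enough to show that $h$ attains its minimum on $\mathbb Z^2\cap Q$ whenever $Q\subset\{a\ge0\}$ is a rational polyhedron containing an integer point.

This is clear if some nonempty sublevel set of $h$ in $\mathbb Z^2\cap Q$ is finite. Otherwise such a set has a limit direction $d\ne0$. It is a recession direction of $Q$, and $\sigma_k^-d_1\le d_2\le\sigma_k^+d_1$ for all $k$. So $d$ is a positive multiple of $(1,\bar\sigma)$, and $W(d)=\mathbb R^2$. Lemma 2.1 gives an integer point of $Q$ with $|b-\bar\sigma a|<1$. There $h$ takes its least possible value $1$. □

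Our algorithm will minimize $u$ over sets $Y(K)$. Since the vectors $s_y$ may be irrational, (A4) does not apply to these sets directly. We prove the required attainment result in a form that is preserved by projection.

A *cut system* $(Y,u,s)$ consists of a set $Y=\Lambda\cap Q$ with $Q\subset E$ a rational polyhedron, a map $u$ from $Y$ to a totally ordered set, and vectors $s_y\in E$ for $y\in Y$. We require that (5) holds, and that $u$ attains its minimum on every nonempty set $(Y\cap L)\setminus L'$, where $L$ and $L'$ are flats.

**Theorem 3.3** *Let $(Y,u,s)$ be a cut system, let $I$ be finite, and put*

$$\Omega:=\{z\in Y:\langle a_i,z\rangle<b_i\ \text{ for all } i\in I\}.$$

*Let $\beta$ be such that $u(z)\le\beta$ for some $z\in\Omega$. Assume the following.*

*(a) For each $y\in Y$, the function $\langle s_y,\cdot\rangle$ is bounded above on $\{z\in Y:u(z)\le\beta\}$.*

*(b) For each $i\in I$, there is $w_i\in Y$ with $\langle a_i,w_i\rangle=b_i$, with $\langle a_j,w_i\rangle<b_j$ for $j\ne i$, and with $u(w_i)<u(z)$ for all $z\in\Omega$. Moreover, $w_i$ satisfies one of these conditions:*

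- *(b1) $\langle a_i,z\rangle\le b_i$ for all $z\in Y$ with $u(z)\le u(w_i)$;*
- *(b2) $w_i$ minimizes $u$ on $Y$, and there is $\delta>0$ such that $\langle s_y,y-w_i\rangle\ge\delta\|s_y\|$ whenever $u(y)>u(w_i)$.*

*Then $u$ attains its minimum on $\Omega$.*

*Proof* We use induction on $\dim E$. The conclusion is clear if $\Omega_\beta:=\{z\in\Omega:u(z)\le\beta\}$ is finite, which covers dimension zero. Otherwise, take an unbounded sequence in $\Omega_\beta$ whose norms tend to infinity and whose normalized terms converge to a vector $d$. A linear function bounded above on $\Omega_\beta$ is nonpositive at $d$. Hence

$$\langle s_y,d\rangle\le0\quad(y\in Y),\qquad\langle a_i,d\rangle\le0\quad(i\in I),\tag{6}$$

and $\langle c,d\rangle\le0$ for all normals $c$ of $Q$. Put $W:=W(d)$ and $r:=\dim W$.

*Step 1: minimizers on a fiber.* Let $y\in\Lambda$ satisfy the inequalities of $Q$ whose normals are orthogonal to $W$. Consider the fiber $\Phi:=Y\cap(y+W)$. By Lemma 2.1, its affine hull is $y+W$. We can therefore choose successively, for $k=0,\dots,r$, a minimizer $z_k$ of $u$ on

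$$\Phi\setminus\operatorname{aff}\{z_0,\dots,z_{k-1}\}.$$

Let $\Delta$ be the relative interior of the simplex with vertices $z_0,\dots,z_r$. Lemma 2.1 gives $t>0$ and a point $\zeta\in\Phi\cap(\Delta+td)$ outside $\operatorname{aff}\{z_0,\dots,z_{r-1}\}$. By the choice of the vertices, $u(z_k)\le u(\zeta)$ for all $k$.

Write $\zeta=\sum_k\mu_kz_k+td$, with $\mu_k>0$ and $\sum_k\mu_k=1$. Then

$$0=\sum_k\mu_k\langle s_\zeta,z_k-\zeta\rangle+t\langle s_\zeta,d\rangle.$$

By (5) and (6), every term is nonpositive, so every term vanishes. The differences $z_k-z_0$ span $W$, and hence $s_\zeta\perp W$. Now (5) shows that $\zeta$ minimizes $u$ on $\Phi$. Consequently, so do $z_0,\dots,z_r$.

*Step 2: each $a_i$ is orthogonal to $W$.* Suppose that some $a_i$ is not, and put $w:=w_i$. Choose a ball around $w$ on which all inequalities of $\Omega$ with index $j\neq i$ hold. In each of the cases (b1) and (b2), we shall choose a nonempty, relatively open set $U\subset w+W$ inside this ball, on which $\langle a_i,\cdot\rangle<b_i$. Lemma 2.1 and (6) then give a point

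$$\zeta=e+td\in\Omega,\qquad e\in U,\quad t>0.$$

By (b), it satisfies $u(\zeta)>u(w)$.

In case (b1), apply Step 1 to the fiber of $w$. Since $u(z_k)\le u(w)$, we have $\langle a_i,z_k\rangle\le b_i$ for all $k$. At least one inequality is strict, because $a_i\not\perp W$. We may thus take $U=(1-\tau)w+\tau\Delta$ with small $\tau\in(0,1)$. For suitable convex weights $\mu_k$, we get

$$0=(1-\tau)\langle s_\zeta,w-\zeta\rangle+\tau\sum_k\mu_k\langle s_\zeta,z_k-\zeta\rangle+t\langle s_\zeta,d\rangle.$$

The right side is negative by (5) and (6), which is impossible.

In case (b2), let the ball be open with radius at most $\delta$. Let $U$ consist of its points in $w+W$ that satisfy $\langle a_i,\cdot\rangle<b_i$. By (5), $s_\zeta\ne0$. Therefore

$$\delta\|s_\zeta\|\le\langle s_\zeta,\zeta-w\rangle\le\langle s_\zeta,e-w\rangle<\delta\|s_\zeta\|,$$

which is again impossible.

*Step 3: projection.* Let $\pi$ be the orthogonal projection onto $W^\perp$. Let $Q'\subset W^\perp$ be defined by the inequalities of $Q$ with normals in $W^\perp$. It is rational for the lattice $\pi(\Lambda)$. The fibers in Step 1 are nonempty, so

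$$Y':=\pi(Y)=\pi(\Lambda)\cap Q'.$$

For $y'\in Y'$, let $\zeta(y')$ be the point given by Step 1 in the fiber over $y'$. Define $u'(y'):=u(\zeta(y'))$ and $s'_{y'}:=s_{\zeta(y')}\in W^\perp$. Then $u'(y')$ is the minimum of $u$ on that fiber, and

$$\langle s'_{y'},z'-y'\rangle=\langle s_{\zeta(y')},\zeta(z')-\zeta(y')\rangle\qquad(y',z'\in Y').$$

This identity transfers (5) and (a) to $(Y',u',s')$. Preimages of flats under $\pi$ are flats, so $(Y',u',s')$ is a cut system.

By Step 2, $\Omega$ is a union of fibers, and $\Omega':=\pi(\Omega)$ is defined in $Y'$ by the same inequalities. The points $\pi(w_i)$ satisfy the first sentence of (b), since $u'(\pi(w_i))\le u(w_i)$. Condition (b1) passes to the projection by applying it to $\zeta(z')$. In case (b2), we have $u'(\pi(w_i))=u(w_i)$, and the condition passes to the projection by applying it to $\zeta(y')$.

By induction, $u'$ has a minimizer $z'$ on $\Omega'$. Then $\zeta(z')$ minimizes $u$ on $\Omega$. □

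We now construct an exact master program. For $y,z\in\mathbb R^p$, write $z\lhd y$ if $\|z\|<\|y\|$, or if the norms are equal and $z$ is lexicographically smaller. This relation well-orders $\mathbb Z^p$. For $y,z\in Y$, write $z\prec y$ if $u(z)<u(y)$, or if $u(z)=u(y)$ and $z\lhd y$. The *first point* of a set is its least element for $\prec$. It exists whenever $u$ attains its minimum on the set.

**Procedure A** (Successive minimization on a restriction $Z$ of $Y$)

Start with $K:=\emptyset$.

**Step A1.** If $Z(K)=\emptyset$, return $K$. Otherwise, let $\alpha$ be the minimum of $u$ on $Z(K)$.

**Step A2.** While $Z(K)$ contains a point with $u\le\alpha$, insert the first point of $Z(K)$ into $K$.

**Step A3.** Examine the points $y$ just inserted, in their order of insertion. Delete $y$ from $K$ if $Z(K\setminus\{y\})$ contains no point with $u\le\alpha$. Then go to Step A1.

**Theorem 3.4** *Under (A1)–(A4), Procedure A is well defined on every restriction $Z$ and for every selection. It makes at most $2^p$ insertions in total, and returns a set $K$ with $Z(K)=\emptyset$.*

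*Proof* Call one execution of Steps A1–A3 a round. All points inserted in a round have value $\alpha$. At the end of the round, $u>\alpha$ on $Z(K)$. Thus $\alpha$ increases strictly from round to round, and no point is inserted twice.

We first bound the number of insertions, for as long as the procedure is defined. Suppose that $y$ is inserted before $y'$ and that $y\equiv y'\pmod2$. Then $y\prec y'$, and $\zeta:=(y+y')/2$ lies in $Z$.

Let $K$ be the current set just before $y'$ is inserted, and let $k\in K$. We have $\langle s_k,y'-k\rangle<0$. We also have $\langle s_k,y-k\rangle\le0$. This follows from (5) if $u(y)\le u(k)$. Otherwise, $k$ comes from an earlier round than $y$ and was present when $y$ was inserted. Hence $\zeta\in Z(K)$.

If $u(\zeta)>u(y')$, or if $u(\zeta)=u(y')>u(y)$, then (5) gives

$$0=\langle s_\zeta,y-\zeta\rangle+\langle s_\zeta,y'-\zeta\rangle<0.$$

So either $u(\zeta)<u(y')$ or all three values are equal. In the latter case $\|y\|\le\|y'\|$, and hence $\|\zeta\|<\|y'\|$. In both cases $\zeta\prec y'$, contrary to the choice of $y'$. The inserted points therefore lie in distinct classes modulo $2$, and there are at most $2^p$ of them.

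It remains to show that the minimum in Step A1 exists. Suppose that $k$ is kept in Step A3 of a round with value $\alpha$. At that moment there is $w_k\in Z(K\setminus\{k\})$ with $u(w_k)\le\alpha$. This point satisfies the cuts kept in earlier rounds, so $u(w_k)=\alpha$. It does not lie in $Z(K)$. Together with (5), this gives

$$u(w_k)=u(k),\qquad\langle s_k,w_k-k\rangle=0,\qquad w_k\in Z(K\setminus\{k\}).\tag{7}$$

Further deletions preserve (7). Later insertions also preserve it, by (5), because they have larger values. Thus (7) holds for every $k\in K$ at each execution of Step A1. Moreover, $u(w_k)<u(z)$ for all $z\in\Omega:=Z(K)$.

Suppose that $\Omega\ne\emptyset$. We apply Theorem 3.3 with $I=K$, $a_k=s_k$ and $b_k=\langle s_k,k\rangle$. A flat is given by integer equations $\langle c,z\rangle=\gamma$, and an integer point outside it violates one of them by at least $1$. Each nonempty set $(Z\cap L)\setminus L'$ is therefore a finite union of restrictions. By (A4), $u$ attains its minimum on it, and hence so does $\psi$.

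*Case 1: $\Omega$ contains a point $\bar z\in T$.* Use the cut system $(Z,u,s)$ and $\beta=u(\bar z)$. Let $u(z)\le\beta$. For $y\in T$, inequality (3) gives $\langle s_y,z-y\rangle\le v(\bar z)-v(y)$. For $y\in S$, inequality (4) gives $\langle s_y,z-y\rangle<0$. This proves (a). Conditions (b) and (b1) follow from (5) and (7).

*Case 2: $\Omega\subset S$.* Put $\tilde s_y:=s_y$ for $y\in S$ and $\tilde s_y:=0$ for $y\in T$. By (4), $(Z,\psi,\tilde s)$ is a cut system that satisfies (a) for any $\beta\in\psi(\Omega)$. Also, $\psi(w_k)<\psi(z)$ for all $z\in\Omega$. For $k\in S$, condition (b1) follows from (4) and (7).

For $k\in T$, we have $w_k\in T$, so $w_k$ minimizes $\psi$. By (A3) and continuity, there are $\hat x\in X$ and $\delta>0$ such that $\theta(\hat x,z)=0$ whenever $z\in\mathbb R^p$ and $\|z-w_k\|\le\delta$. Maximizing the right side of (4) over this ball gives

$$\langle s_y,w_k-y\rangle+\delta\|s_y\|\le0\qquad(y\in S).$$

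This is (b2). So $\psi$ attains its minimum on $\Omega$. Since $\Omega\subset S$, so does $u$. □

Procedure A cannot be executed directly on an infinite set. On a finite restriction $Z$, each of its questions is answered by the first point of a set $Z(K)$, which is found as follows.

**Procedure B** (First point of a finite nonempty set $Z(K)$)

Set $G:=Z(K)$. While $G\ne\emptyset$, visit a centerpoint $y$ of $G$ and replace $G$ by $G\cap H_y$, where

$$H_y:=\{z:\langle s_y,z-y\rangle<0\}\ \cup\ \{z:\langle s_y,z-y\rangle=0,\ z\lhd y\}.$$

Return the $\prec$-least of the centerpoints used in this call.

The set $\{z\in\mathbb R^p:z\lhd y\}$ lies between an open Euclidean ball and the corresponding closed ball, so it is convex. Hence $H_y$ is convex and avoids $y$, and Lemma 2.2 applies at every step. By (5), the first point of $Z(K)$ stays in $G$ until it is chosen. Thus Procedure B is correct. Each step multiplies $|G|$ by at most $1-2^{-p}$, so the number of visits is at most

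$$1+2^p\ln|Z|.\tag{8}$$

**Algorithm 1** (Outer approximation with unbounded integer variables)

**Step 1.** Set $R:=2$ and $V:=\emptyset$.

**Step 2.** Put $Z:=Y\cap[-R,R]^p$. If $Z=\emptyset$, go to Step 4. Otherwise run Procedure A on $Z$, finding first points by Procedure B. Add all visited assignments to $V$.

**Step 3.** Test $MP(V)$, in which $z$ ranges over all of $Y$. If it is infeasible, stop and return $(x_{y^*},y^*)$.

**Step 4.** Set $R:=R^2$ and go to Step 2.

Unlike a master-driven method, this algorithm may visit assignments that the master program has already excluded.

To state its complexity, assume (A4) and consider Procedure A on $Y$ itself. Its *key points* are the inserted points and, for each $y$ kept in Step A3, the first point of $Y(K\setminus\{y\})$ at the time of that test. There are at most $2^{p+1}$ key points. Put

$$\rho:=\max\big\{2,\ \max\{\|z\|_\infty:z\text{ is a key point}\}\big\}.$$

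This number depends on the problem and the selection. Algorithm 1 does not use it. We can now state the main theorem.

**Theorem 3.5** *Assume (A1)–(A3). The following statements are equivalent, where in (ii)–(iv) the restriction takes the place of $Y$.*

*(i) Condition (A4) holds.*

*(ii) For every restriction and every selection, Algorithm 1 stops after finitely many steps.*

*(iii) For every restriction and every selection, some master program built from at most $2^p$ assignments is infeasible.*

*(iv) For every restriction, some selection and some finite set of assignments give an infeasible master program.*

*If they hold, Algorithm 1 returns an optimal solution of (1), or proves that (1) is infeasible and returns a minimizer of $\theta$ on $X\times Y$. It visits at most*

$$28\,p\,4^p\log_2\rho$$

*assignments and tests at most $2+\log_2\log_2\rho$ master programs.*

*Proof* Theorems 3.4 and 3.1(ii) show that (i) implies (iii). Each of (ii) and (iii) implies (iv), and (iv) implies (i) by Theorem 3.1(i). Restrictions inherit (A1)–(A4). It therefore remains to prove the final assertions for $Y$ under (A4).

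Let $R\ge\rho$ and $Z=Y\cap[-R,R]^p$. We claim that Procedure A makes the same decisions on $Z$ as on $Y$. Suppose that the two runs agree so far. Each test asks whether a set $Y(K')$, or correspondingly $Z(K')$, is nonempty or contains a point with $u\le\alpha$.

A negative answer for $Y(K')$ is also negative for its subset $Z(K')$. If the answer for $Y(K')$ is positive, its first point is a key point. That point lies in $Z$, so it is also the first point of $Z(K')$. The answer, the value $\alpha$ and any inserted point thus agree in the two runs. This proves the claim.

The run on $Z$ consequently returns a set $K\subset V$ with $Y(K)=\emptyset$. By Theorem 3.1, Algorithm 1 stops no later than the first radius $R\ge\rho$, and its output is a solution over $Y$.

For any radius, Procedure A needs one call of Procedure B per insertion, at most one per round to leave Step A2, and at most one per deletion test. The call for Step A1 also supplies the first insertion of its round. By Theorem 3.4, there are at most $3\cdot2^p$ calls. Using (8) and $\ln(2R+1)\le(\ln5)\log_2R$ for $R\ge2$, the number of visits at radius $R$ is at most

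$$3\cdot2^p\big(1+p\,2^p\ln(2R+1)\big)\le7p\,4^p\log_2R.$$

The radii are $R_j=2^{2^j}$ for $j\ge0$. If $J$ is the least index with $R_J\ge\rho$, then $2^J\le2\log_2\rho$. Hence

$$\sum_{j=0}^J\log_2R_j\le4\log_2\rho,\qquad J+1\le2+\log_2\log_2\rho.$$

Both bounds follow. □

**Remark 3.1** Assumption (A2) was used only to obtain (2) for arbitrary subgradients. Without (A2), Theorem 3.5 holds for selections satisfying (2). These exist by the KKT conditions and [5, Proposition 2.3], which extends any partial subgradient of a finite convex function to a joint subgradient.

One can also treat a finite union of translates of sets of the form in (A1), by running the algorithm on each and keeping the best output. This includes every finite set $Y\subset\mathbb R^p$, and so every problem covered by [4, Theorem 3.6].

Condition (A4) holds for a large class of problems whose level sets may be unbounded. Results of this type for rational polynomials go back to Bank and Mandel [16]. We include a proof of the version needed here.

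**Corollary 3.1** *Assume (A1), with $X$ compact or a rational polyhedron. Let $f$ and each $g_i$ be a maximum of finitely many convex polynomials with rational coefficients. Suppose that $f$ is bounded below on the feasible set of (1). Then (A4) holds. If (A2) and the Slater condition in (A3) also hold, then all conclusions of Theorem 3.5 apply.*

*Proof* The function $\theta$ is also a finite maximum of such polynomials. Rational linear inequalities can be counted among the polynomials, so we may assume that $X$ is compact or equals $\mathbb R^n$. It suffices to prove the following claim for rational convex polynomials $q=(q_1,\dots,q_N)$: if $z_k\in X\times\mathbb Z^p$ and $q(z_k)\le b_k\to b$, then $q(z)\le b$ for some $z\in X\times\mathbb Z^p$. Applying the claim to minimizing sequences gives (A4).

We use induction on $N$, the case $N=0$ being trivial. Let $\Gamma$ be the cone of directions along which all $q_i$ are nonincreasing. If $X$ is compact, we also require the $x$-part of these directions to be zero.

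A convex nonincreasing polynomial on a line is affine. Its slope here equals the value of the recession function, so it is the same on parallel lines [17, Theorem 8.5]. Thus the conditions on $d$ imposed by $q_i$ are

$$\langle\nabla q_i(z)-\nabla q_i(0),d\rangle=0\ \text{ for all }z,\qquad\langle\nabla q_i(0),d\rangle\le0.$$

Hence $\Gamma$ is a rational polyhedral cone and is generated by integer vectors.

Suppose that some $q_i$ has negative slope along an integer generator $d$. By induction, there is a point $z$ satisfying the inequalities with zero slope along $d$. Then $z+td$ satisfies all inequalities for large integer $t$.

Otherwise, $\Gamma$ is a rational subspace along which $q$ is constant. Translate the points $z_k$ by integer vectors of $\Gamma$ so that their projections onto $\Gamma$ are bounded. If the new sequence were unbounded, it would have a unit limit direction orthogonal to $\Gamma$. This would be a recession direction of a sublevel set of every $q_i$, and so would lie in $\Gamma$, a contradiction. The sequence therefore has a cluster point, which proves the claim. □

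**Remark 3.2** Existence of an optimal solution of (1) alone does not suffice, and rationality cannot be dropped from Corollary 3.1. On $Y=\mathbb Z^2\times\{0,1\}$, minimize

$$f(y)=\tau(y)^2+\big(y_3-\tfrac12\big)^2,\qquad\tau(y):=y_1-\sqrt2\,y_2-\tfrac12y_3.$$

The optimal value $1/4$ is attained at the origin. On the slice $y_3=1$, the function $\tau$ never vanishes but takes values arbitrarily close to zero. At a point $z$ of this slice, the linearization at $y\in Y$ equals

$$\tfrac14+2\tau(y)\tau(z)-\tau(y)^2-(1-y_3).$$

This is less than $1/4$ when $|\tau(z)|$ is small enough. Hence $MP(V)$ is feasible for every finite $V$.

On the other hand, (A4) is strictly weaker than attainment in the interiors of all polyhedra, as used in [9]. On the same set $Y$, take

$$f(y)=[y_1-\sqrt2\,y_2]_+^2+\big(y_3-\tfrac12\big)^2.$$

This function has no minimizer among the points of $Y$ with $y_1>\sqrt2\,y_2$. Yet (A4) holds. A restriction either contains a point with $y_1\le\sqrt2\,y_2$, which is optimal, or the linear function $y_1-\sqrt2\,y_2$ is bounded below on it. In the second case this function attains its minimum, because the integer hull of a rational polyhedron is a polyhedron [18].

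## 4 Conclusions

We have considered convex MINLPs with partial differentiability, solvable subproblems and Slater's condition. For these problems, neither finiteness of $Y$ nor compactness of $X$ is needed for exact outer approximation. Algorithm 1 terminates on all rational restrictions precisely when they all have solutions. In that case, at most $2^p$ assignments give an exact master program, and $O(p\,4^p\log\rho)$ visits suffice. No deterministic master-driven method terminates on this whole class.

The equivalence concerns the family of all restrictions, so a single problem may be solved even though (A4) fails. The bound assumes exact solution of subproblems and master programs, and it does not count the work of computing centerpoints. When $Y$ lies in a known box $[-B,B]^p$ with $B\ge2$, the centerpoint method [11] already needs only $O(p\,2^p\log B)$ visits, and we do not improve that bound. Whether $4^p$ can be replaced by $2^p$ in the unbounded case is left open.
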